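# THE NUMBER OF CONCEPTS LEARNABLE FROM $m$ EXAMPLES: A SHARP SECOND-ORDER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dietterich (1989) used a counting argument to bound the number of Boolean concepts that one algorithm can learn from $m$ random examples. We show that, for fixed error and confidence parameters, this bound is too large by a factor $\exp(\Theta(\sqrt m))$, and we determine the constant in the exponent. The new upper bound applies to every learning algorithm, and an algorithm built from Hamming balls matches it up to $O(m^{5/12})$ in the logarithm. Both bounds are uniform in the size of the universe. They cover all large sample sizes, from a vanishing fraction of the universe to just below the fraction at which every concept becomes learnable. The main step shows that, for a nearly optimal algorithm, the information in a successful training set is almost a linear function of that set.

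## INTRODUCTION

How many concepts can a single algorithm learn from $m$ examples? Does counting the algorithm's successes give the right answer, or is there a further obstacle?

Dietterich (1989) posed the first question for a universe of $N=2^n$ points, sampled uniformly without replacement. His Theorem 1 says that at most $B/(1-\delta)$ concepts can be learned with error $\epsilon$ and confidence $1-\delta$, where

$$B=2^m\sum_{i=0}^{\lfloor\epsilon N\rfloor}\binom{N-m}{i}.$$

He expected that his upper bounds could be tightened. The closest later work is by Almuallim and Dietterich (1992, 1995), who called the number of concepts learned the *coverage* of the algorithm. They extended the upper bound and introduced the Multi-Balls algorithm, which reaches optimal coverage if the sample is enlarged by a constant factor. To our knowledge, it has remained open whether the counting bound is itself correct up to a constant factor.

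We show that it is not. Fix $\epsilon,\delta$ and $\eta>0$, and let $m\le(1-2\epsilon-\eta)N$ be large. We prove that the largest possible coverage $F$ satisfies

$$\ln F=\ln B-2\,\Phi^{-1}\!\Big(1-\frac\delta2\Big)\,\ln\frac{1-p}{p}\,\sqrt{m\Big(1-\frac mN\Big)p(1-p)}+O(m^{5/12}),\tag{1}$$

where $p=\lfloor\epsilon N\rfloor/(N-m)$ and $\Phi$ is the standard normal distribution function. The fraction $1-2\epsilon$ cannot be raised, since above it all $2^N$ concepts can be learned.

After fixing notation, we analyze a version of Multi-Balls with random centers, which gives the lower bound in (1). We then prove the main result, that no algorithm does better.

Several ideas are borrowed. Gaussian second-order terms are familiar from channel coding (Polyanskiy, Poor, and Verdú, 2010), although our learner, unlike a decoder, need not identify any codeword. The information in a labeled sample was studied by Haussler, Kearns, and Schapire (1994), and Polyanskiy and Verdú (2014) used the concentration of such quantities to study good codes. Our comparison of two views of one label, by means of an entropy sum and a variance inequality, is in the spirit of Reeves and Pfister (2024).

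## NOTATION

The universe $U$ has $N$ points, and a concept is a function $h:U\to\{0,1\}$. We will not need $N$ to be a power of two. An algorithm receives a uniformly random $m$-subset $S\subseteq U$ with its labels $h|_S$, and returns a guess $\hat h$. It *wins* if $\hat h$ and $h$ differ on at most $r=\lfloor\epsilon N\rfloor$ points. It *FAC-learns* $h$ (for "frequently approximately correct") if it wins with probability at least $1-\delta$.

Let $F(m,\epsilon,\delta)$ be the largest number of concepts FAC-learned by one algorithm. We allow randomized algorithms. The algorithms in our lower bounds are deterministic, so (1) holds under either convention.

Fix $0<\epsilon<\frac12$, $0<\delta<1$ and $\eta>0$. Unless we say otherwise, we assume that

$$m_0\le m\le(1-2\epsilon-\eta)N.\tag{2}$$

The threshold $m_0$ and all implied constants depend only on $\epsilon,\delta,\eta$. Write $V(a,b)=\sum_{i\le b}\binom ai$, so that $B=2^mV(N-m,r)$, and put

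$$p=\frac r{N-m},\qquad \lambda=\ln\frac{1-p}p,\qquad \sigma^2=m\Big(1-\frac mN\Big)p(1-p),\qquad z=\Phi^{-1}\Big(1-\frac\delta2\Big).$$

Under (2), $p$ is bounded away from $0$ and $\frac12$, and $N-m\ge2\epsilon N$. Thus $\lambda=\Theta(1)$ and $\sigma=\Theta(\sqrt m)$.

We use three standard facts about a uniformly random $j$-subset $T$ of an $N$-set, where $0<j<N$.

**Sampling variance.** For any function $v$, the variance of $\sum_{x\in T}v(x)$ is at most $j$ times the average of $v^2$.

**Normal approximation.** The number of points of $T$ in a fixed set of density $y\in(0,1)$ is hypergeometric, with mean $jy$ and variance $\tau^2=jy(1-y)\frac{N-j}{N-1}$. Its distribution function differs from the normal one with the same mean and variance by at most an absolute constant times $1/\tau$. This follows from the Berry–Esseen theorem, because a hypergeometric variable is distributed as a sum of independent indicators (Vatutin and Mikhailov, 1983).

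**Poincaré inequality.** Let $R$ be a uniform $(j-1)$-subset, and let $x,x'$ be distinct uniform points outside it. For any function $f$,

$$\operatorname{Var}f(T)\le\frac{j(N-j)}{2N}\,\mathbb E\big(f(R\cup\{x\})-f(R\cup\{x'\})\big)^2.$$

This expresses the fact that the Bernoulli–Laplace chain has spectral gap $N/(j(N-j))$ (Diaconis and Shahshahani, 1987).

## A LOWER BOUND

The idea of Multi-Balls is to store a list of centers and to use the sample to find the center near the target. Suppose that the target differs from its center on a set of *exceptions*, and that $K$ of them fall in the sample. The algorithm can fail in two ways. If $K$ is too large, it cannot recognize the center. If $K$ is too small, too many exceptions remain among the unseen points.

The algorithm must therefore tolerate a range of values of $K$ that has probability $1-\delta$. The shortest such range has length about $2z\sigma$, and each unit of length costs a factor of about $e^\lambda$ in coverage. Choosing the centers by Shannon's method of random coding gives the following theorem.

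**Theorem 1** *Under (2), some deterministic algorithm FAC-learns at least $B\exp(-2z\lambda\sigma-O(1))$ concepts.*

**Proof:**

Let $g=\lceil z\sigma\rceil+C$, for an integer constant $C$ chosen below. Let $k_0$ be an integer nearest to $m(r-g)/(N-m)$, and put $w=r+k_0-g$. Then $|k_0-mw/N|\le\frac12$. Also $k_0=mp+O(\sqrt m)$ and $w=Np+O(\sqrt m)$, with constants independent of $C$ once $m$ is large.

For a set $\Delta$ of $w$ points, $K=|\Delta\cap S|$ has mean $mw/N$ and standard deviation $\sigma+O(1)$. By the normal approximation, we can fix $C$ so that

$$\Pr(|K-k_0|\le g)\ge1-\delta+m^{-1/2}.\tag{3}$$

Choose centers $c_1,\dots,c_M$ independently and uniformly from all concepts, where

$$M=\left\lceil\frac{2^m}{2\sqrt m\,V(m,k_0+g)}\right\rceil.$$

An index $i$ is a *candidate* if $c_i$ disagrees with at most $k_0+g$ training labels. If $i$ is the only candidate, the algorithm returns the concept that agrees with the sample on $S$ and with $c_i$ elsewhere. Otherwise it returns a fixed concept.

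Consider a pair $(i,\Delta)$ with $|\Delta|=w$, and the target obtained by flipping $c_i$ on $\Delta$. If $|K-k_0|\le g$ and no other index is a candidate, then the algorithm selects $i$ and makes $w-K\le r$ errors. Call the pair *good* if this occurs for at least a fraction $1-\delta$ of the sets $S$.

The expected fraction of sets $S$ with another candidate is at most $(M-1)V(m,k_0+g)2^{-m}\le\frac12m^{-1/2}$. By Markov's inequality and (3), each pair is good with probability at least $\frac12$. Fix centers for which at least half the pairs are good.

For a given target, the events of selecting different indices are disjoint. Hence at most $1/(1-\delta)$ good pairs give the same target, and the algorithm learns at least $\frac{1-\delta}2M\binom Nw$ concepts.

It remains to estimate this number. The normal approximation gives

$$\binom m{k_0-g}\binom{N-m}r\Big/\binom Nw=\Pr(K=k_0-g)=O(m^{-1/2}).$$

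Since $p$ is bounded away from $\frac12$, each of the sums $V(m,k_0+g)$ and $V(N-m,r)$ is within a constant factor of its last term. Therefore

$$M\binom Nw=\Omega\left(B\binom m{k_0-g}\Big/\binom m{k_0+g}\right).$$

For $i=mp+O(\sqrt m)$ we have $\binom m{i+1}/\binom mi=\exp(\lambda+O(m^{-1/2}))$. So the quotient of binomial coefficients is $\exp(-2g\lambda+O(1))$, as required. $\square$

A simpler construction explains the restriction in (2). Suppose that $(1-2\epsilon+\eta)N\le m<N$. For each labeled sample, keep its labels and fix the guesses on the unseen points by independent coin tosses. For a given target, the $T=\binom Nm\ge N$ samples then fail independently, each with probability at most $e^{-\eta^2N/2}$ by Hoeffding's inequality. More than $\delta T$ of them fail with probability at most $2^Te^{-\delta T\eta^2N/2}$, which is below $2^{-N}$ for large $N$. Hence some deterministic algorithm learns every concept.

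## AN UPPER BOUND

A general algorithm has no centers, and its targets come with no list of exceptions. It might hope to beat Theorem 1 by using the spare information in an easy sample to improve its guess. We will show that this gains nothing at order $\sqrt m$.

The plan is to recover exceptions from the performance of the algorithm. If the coverage is close to $B$, then most learned concepts $h$ have a set of about $pN$ exceptional points, depending on $h$ but not on the sample. The information in a winning sample is almost determined by how many of these points it contains. That number has Gaussian fluctuations, whereas counting confines the information in a winning sample to a short interval. Comparing the two gives our main theorem.

**Theorem 2** *Under (2), every learning algorithm, deterministic or randomized, FAC-learns at most*

$$2^m\sum_{i=0}^{\lfloor\epsilon N\rfloor}\binom{N-m}i\cdot\exp\!\big(-2z\lambda\sigma+O(m^{5/12})\big)$$

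*concepts.*

**Proof:**

Let $H\neq\emptyset$ be the set of learned concepts, and put $L=\ln(B/|H|)$. We may assume that $L\le2z\lambda\sigma$, since otherwise there is nothing to prove.

Choose $h$ uniformly from $H$. Independently, choose a uniform ordering $X_1,\dots,X_N$ of $U$ and the random seed $\omega$ of the algorithm. The seed may be taken to have finitely many values, since there are finitely many deterministic algorithms. Let $S_j=\{X_1,\dots,X_j\}$ and $S=S_m$. The guess $\hat h$ is a function of $Y=(S,h|_S,\omega)$.

Put $s=1-\delta$. Let $G$ be the event that the algorithm wins and that an extra coin, with heads probability $s/\Pr(\text{win}\mid h)$, shows heads. Then $\Pr(G\mid h)=s$ for every $h\in H$. A subscript $G$ denotes conditioning on $G$, and $\operatorname{Ent}$ denotes Shannon entropy in nats.

Conditioned on $G$, the target is still uniform on $H$, and the ordering of $U\setminus S$ is still uniform given $(h,Y)$. We have $\mathbb E_GQ\le\mathbb EQ/s$ for every $Q\ge0$. Since the law of $h$ is unchanged, Cauchy–Schwarz gives, for any random variable $Q$,

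$$|\mathbb E_GQ-\mathbb EQ|=\big|\mathbb E_G\big(Q-\mathbb E[Q\mid h]\big)\big|\le\sqrt{\mathbb E\operatorname{Var}(Q\mid h)/s}.\tag{4}$$

Define the information in the labels of a set $T$, and the gain from one more point $x\notin R$, by

$$I(T)=-\ln\frac{|\{h'\in H:h'|_T=h|_T\}|}{|H|},\qquad D(R,x)=I(R\cup\{x\})-I(R).$$

Thus $e^{-D(R,x)}$ is the posterior probability of the true label of $x$, given $h|_R$. Since $y\ln^2y\le1$ on $[0,1]$, for fixed $R$ and $x$ we have

$$\mathbb E\big[D(R,x)^2\;\big|\;h|_R\big]\le2.\tag{5}$$

For any functions $v_h:U\to\mathbb R$, the Poincaré inequality and $(a-b)^2\le2a^2+2b^2$ give

$$\mathbb E\operatorname{Var}\Big(I(S_j)-\sum_{x\in S_j}v_h(x)\;\Big|\;h\Big)\le2j\,\mathbb E\big(D(S_{j-1},X_j)-v_h(X_j)\big)^2.\tag{6}$$

In particular, $\mathbb E\operatorname{Var}(I(S_j)\mid h)\le4j$.

We compare the posterior with the *softened guess*, which treats the labels as independent and gives probability $1-p$ to each label $\hat h(x)$. Let $q(x)$ be the indicator of $\hat h(x)\ne h(x)$, and let $\bar q$ be its average over $U\setminus S$. Put

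$$\ell(y)=-\ln(1-p)+\lambda y,\qquad \theta=\ell(p)=-p\ln p-(1-p)\ln(1-p).$$

The logarithmic loss of the softened guess at $x$ is $\ell(q(x))$. On $G$ we have $\bar q\le p$.

*Step 1: After a win, each unseen label has entropy close to $\theta$.*

For $0\le i<N-m$, define

$$b_i=\operatorname{Ent}_G\big(h(X_{m+i+1})\;\big|\;Y,\ X_{m+1},\dots,X_{m+i+1},\ h(X_{m+1}),\dots,h(X_{m+i})\big).$$

The $b_i$ are nonincreasing, because the unseen points are exchangeable and conditioning reduces entropy. This is the argument behind the inequality of Han (1978). Entropy is at most the expected logarithmic loss of any predictor, so

$$b_0\le\mathbb E_G\,\ell(\bar q)=\theta-\lambda\,\mathbb E_G(p-\bar q)\le\theta.\tag{7}$$

Conditioned on $G$, the joint law of $h$ and $(S,\omega)$ has density at most $1/s$ with respect to a product law. Their mutual information is therefore at most $\ln(1/s)$. The chain rule now gives

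$$\sum_ib_i=\operatorname{Ent}_G(h\mid Y)\ge\ln|H|-\ln(1/s)-m\ln2\ge(N-m)\theta-\Lambda,$$

where $\Lambda=L+\ln((N+1)/s)$. Here we used $\binom{N-m}r\ge e^{(N-m)\theta}/(N+1)$. Note that $\Lambda/N=O(m^{-1/2})$.

The numbers $\theta-b_i$ are nonnegative and nondecreasing, and their sum is at most $\Lambda$. Together with (7), this shows that

$$0\le\theta-b_i\le\frac\Lambda{N-m-i},\qquad \mathbb E_G|p-\bar q|=O(m^{-1/2}).\tag{8}$$

*Step 2: After a few more examples, the entropy of a label is at most about $\theta$, even without conditioning on a win.*

Let $t=\lceil m^{3/4}\rceil$, so that $N-m-t\ge\epsilon N$. Put

$$J=S_{m+t}\setminus S,\qquad Z=I(S_{m+t})-I(S),\qquad W=\sum_{x\in J}\ell(q(x)).$$

Given $Y$ and $J$, the observed labels of $J$ have probability $e^{-Z}$, and the softened guess assigns them probability $e^{-W}$. Hence $\mathbb Ee^{Z-W}\le1$, and so $\mathbb E_G(Z-W)_+\le1/s$.

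By (7), $\mathbb E_GW\le t\theta$. On the other hand, $Z$ is the logarithmic loss of a predictor of $h|_J$ from $(Y,J)$. So (8) gives

$$\mathbb E_GZ\ge\sum_{i<t}b_i\ge t\theta-O(m^{1/4}).$$

Writing $|Z-W|=W-Z+2(Z-W)_+$, we obtain

$$\mathbb E_G|Z-W|=O(m^{1/4}).\tag{9}$$

We also have $\mathbb E_GZ\le t\theta+1/s$. Since $\mathbb E\operatorname{Var}(Z\mid h)=O(m)$ by (6), inequality (4) yields $\mathbb EZ\le t\theta+O(\sqrt m)$.

Now $\mathbb EZ$ is the sum of the $t$ conditional entropies $\mathbb ED(S_{j-1},X_j)$ for $m<j\le m+t$. These are nonincreasing in $j$, for the same reason as the $b_i$. The last of them therefore satisfies

$$\mathbb ED(S_{m+t-1},X_{m+t})\le\theta+O(m^{-1/4}).\tag{10}$$

*Step 3: Finding the exceptions.*

We claim that there are functions $\chi_h:U\to\{0,1\}$, with averages $p_h$, such that

$$\mathbb E\big(D(S_{m+t-1},X_{m+t})-\ell(\chi_h(X_{m+t}))\big)^2=O(m^{-1/4}),\tag{11}$$

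$$\mathbb E|p_h-p|=O(m^{-1/4}).\tag{12}$$

Using fresh randomness, draw $x$ uniformly from $U\setminus S$. Then draw a uniform $(m+t-1)$-subset $R$ of $U\setminus\{x\}$, which may overlap $S$. Unconditionally, $(h,R,x)$ has the same law as $(h,S_{m+t-1},X_{m+t})$.

If $f(h,R,x)$ is any function with $\mathbb Ef^2=O(1)$, then

$$\mathbb E_Gf=\mathbb Ef+O(N^{-1/2}).\tag{13}$$

To see this, first average $f$ over $R$ to obtain a function $\bar f(h,x)$. Then apply (4) to the average of $\bar f(h,\cdot)$ over $U\setminus S$. By the sampling variance bound, its expected variance given $h$ is at most $\mathbb Ef^2/(N-m)$.

Let $\beta$ be the law of $h(x)$ conditioned on $G$ and on the data $(Y,x,R,h|_R)$. We first bound its mean entropy. The number $\kappa=|R\setminus S|$ is independent of $(h,Y,x,G)$. Given $\kappa$, the set $R\setminus S$ and the point $x$ are a uniform $\kappa$-subset of $U\setminus S$ and one further uniform point. The set $R\cap S$ is an independently chosen subset of $S$, whose labels are already in $Y$. So the mean entropy of $\beta$ is $\mathbb Eb_\kappa$.

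The variable $N-m-\kappa$ is at least $1$. It has mean $1+(N-m-1)(N-m-t)/(N-1)=\Omega(N)$ and variance at most $N$. Chebyshev's inequality gives $\mathbb E[1/(N-m-\kappa)]=O(1/N)$. By (8), the mean entropy of $\beta$ is at least $\theta-O(m^{-1/2})$.

Two predictors of $h(x)$ can be computed from the same data:

- The softened guess has mean loss at most $\theta$ on $G$, by (7).
- The posterior given $h|_R$ has loss $D=D(R,x)$. By (5), (10) and (13), its mean loss on $G$ is at most $\theta+O(m^{-1/4})$.

The mean loss of a predictor, minus the mean entropy of $\beta$, is the mean Kullback–Leibler divergence of $\beta$ from that predictor. Both mean divergences are thus $O(m^{-1/4})$. Put $\pi=e^{-D}$, $\rho(0)=1-p$ and $\rho(1)=p$. Pinsker's inequality and the triangle inequality give

$$\mathbb E_G\big(\pi-\rho(q(x))\big)^2=O(m^{-1/4}).\tag{14}$$

For each $h\in H$ and $x\in U$, define $\chi_h(x)$ to be a bit $a$ that minimizes $\mathbb E_R(e^{-D(R,x)}-\rho(a))^2$. Given $(h,x)$, the set $R$ is independent of $q(x)$ and $G$. Hence (14) remains true with $\chi_h(x)$ in place of $q(x)$. We draw two conclusions, the first because $\rho(0)-\rho(1)=\Omega(1)$ and the second from (13):

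$$\Pr\nolimits_G\big(\chi_h(x)\ne q(x)\big)=O(m^{-1/4}),\qquad \mathbb E\big(\pi-\rho(\chi_h(x))\big)^2=O(m^{-1/4}).\tag{15}$$

To pass to logarithms, consider the event $A=\{\min(\pi,1-\pi)<p/2\}$. On $A$ we have $|\pi-\rho(\chi_h(x))|>p/2$, so $\Pr(A)=O(m^{-1/4})$. The event $A$ is determined by $(R,x,h|_R)$, so (5) gives $\mathbb E[D^2\mathbf 1_A]\le2\Pr(A)$. Outside $A$ we have

$$|D-\ell(\chi_h(x))|\le\frac2p\,|\pi-\rho(\chi_h(x))|.$$

Since $\ell(0)$ and $\ell(1)$ are bounded, these estimates prove (11).

For (12), let $\bar\chi$ be the average of $\chi_h$ over $U\setminus S$. Then

$$\mathbb E|p_h-p|=\mathbb E_G|p_h-p|\le\mathbb E_G|p_h-\bar\chi|+\mathbb E_G|\bar\chi-\bar q|+\mathbb E_G|\bar q-p|.$$

The first term is $O(N^{-1/2})$ by the sampling variance bound. The second is $O(m^{-1/4})$ by (15), and the third is $O(m^{-1/2})$ by (8). This proves the claim.

*Step 4: The information in a winning sample is almost linear.*

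Let $K=\sum_{x\in S}\chi_h(x)$ be the number of exceptions in the sample. Define

$$\begin{aligned}
\xi_1&=I(S_{m+t})-\sum_{x\in S_{m+t}}\ell(\chi_h(x))-\alpha_0(h), &\qquad \xi_2&=\sum_{x\in J}\ell(\chi_h(x))-t\ell(p_h),\\
\xi_3&=t\ell(\bar q)-W, &\xi_4&=W-Z+t\big(\theta-\ell(\bar q)\big),
\end{aligned}$$

where $\alpha_0(h)$ is chosen to make $\mathbb E[\xi_1\mid h]=0$. Adding these gives

$$\xi_1+\xi_2+\xi_3+\xi_4=I(S)-\lambda K-\alpha(h),$$

where $\alpha(h)=\alpha_0(h)+m\ell(0)+t\ell(p_h)-t\theta$ depends only on $h$.

By (6) and (11), $\mathbb E\xi_1^2=O(m^{3/4})$. Given $h$, the set $J$ is a uniform $t$-subset of $U$, and given $(h,Y)$ it is a uniform $t$-subset of $U\setminus S$. So the sampling variance bound gives $\mathbb E\xi_2^2+\mathbb E\xi_3^2=O(m^{3/4})$. By (8) and (9), $\mathbb E_G|\xi_4|=O(m^{1/4})$.

Put $u=m^{5/12}$. Applying Markov's inequality to $\xi_1^2,\xi_2^2,\xi_3^2$ and $|\xi_4|$ yields

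$$\Pr\big(G\text{ and }|I(S)-\lambda K-\alpha(h)|>u\big)=O(m^{-1/12}).\tag{16}$$

*Step 5: Counting wins.*

Each set $S$ has at most $2^m$ labelings, so $\Pr(I(S)>m\ln2+u)\le e^{-u}$.

If instead $I(S)<m\ln2-L-u$, then more than $e^uV(N-m,r)$ members of $H$ are consistent with the sample. Given $Y$, they are equally likely to be the target, and the guess wins for at most $V(N-m,r)$ of them. This is Dietterich's count. Combining the two cases,

$$\Pr\big(G\text{ and }I(S)\notin[m\ln2-L-u,\ m\ln2+u]\big)\le2e^{-u}.\tag{17}$$

By (12), $|p_h-p|\le m^{-1/12}$ except with probability $O(m^{-1/6})$. Since $\Pr(G)=1-\delta$, it follows from (16) and (17) that some fixed $h$ with $|p_h-p|\le m^{-1/12}$ satisfies

$$\Pr\big(\lambda K+\alpha(h)\in[m\ln2-L-2u,\ m\ln2+2u]\;\big|\;h\big)\ge1-\delta-O(m^{-1/12}).$$

For this $h$, the variable $K$ is hypergeometric, with standard deviation $\sigma_h=\sigma(1+O(m^{-1/12}))$. The event above confines $K$ to an interval of length $(L+4u)/\lambda$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. The normal approximation therefore implies

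$$2\Phi\Big(\frac{L+4u}{2\lambda\sigma_h}\Big)-1\ge1-\delta-O(m^{-1/12}).$$

Hence $L+4u\ge2\lambda\sigma_h\big(z-O(m^{-1/12})\big)$, and so $L\ge2z\lambda\sigma-O(m^{5/12})$. $\square$

Theorems 1 and 2 together prove (1). For example, take $\epsilon=\frac18$ and $\delta=\frac1{10}$, the values in Dietterich's experiment, and let $m\to\infty$ with $m/N\to0$. The counting bound then exceeds the true optimum by a factor $2^{(c+o(1))\sqrt m}$, where $c\approx3.05$.

The formula simplifies when the sample is small compared with the universe, as it is when $m$ is polynomial in $n$. Put

$$\Gamma=2\,\Phi^{-1}\Big(1-\frac\delta2\Big)\sqrt{\epsilon(1-\epsilon)}\,\ln\frac{1-\epsilon}\epsilon.$$

**Corollary 1** *If $m$ is large and $m\le\sqrt N$, then*

$$\ln F(m,\epsilon,\delta)=\ln V(N,r)+m\ln\big(2(1-\epsilon)\big)-\Gamma\sqrt m+O(m^{5/12}).$$

**Proof:** We have $p=\epsilon+O(m/N)$, so $2z\lambda\sigma=\Gamma\sqrt m+O(1)$. Also

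$$\binom{N-m}r\Big/\binom Nr=\prod_{i<m}\frac{N-r-i}{N-i}=(1-\epsilon)^me^{O(m^2/N)}.$$

Each of $V(N,r)$ and $V(N-m,r)$ is within a constant factor of its last term, so the result follows from (1). $\square$

The same correction appears when examples are drawn with replacement. Let $F_{\rm iid}$ be the optimal coverage for $m$ independent uniform examples, and write $B(j)=2^jV(N-j,r)$.

**Corollary 2** *Let $m\to\infty$ with $m/N\to0$, and let $\bar m$ be an integer nearest to $N(1-(1-1/N)^m)$. Then*

$$\ln F_{\rm iid}=\ln B(\bar m)-\Gamma\sqrt m+o(\sqrt m).$$

**Proof:** Redrawing one example changes the number of distinct examples by at most one, and does so with probability at most $2m/N$. By the Efron–Stein inequality, that number has variance at most $m^2/N=o(m)$. So for some integer $d=o(\sqrt m)$, it is within $d$ of $\bar m$ with probability $1-o(1)$.

An algorithm for $\bar m-d$ distinct examples can be run on the first $\bar m-d$ distinct draws. Conversely, an algorithm holding $\bar m+d$ distinct examples can simulate $m$ independent draws, except with probability $o(1)$. It generates the pattern of repetitions and fills the pattern with its own examples in random order. Hence, for every small fixed $\gamma>0$ and all large $m$,

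$$F(\bar m-d,\epsilon,\delta-\gamma)\le F_{\rm iid}\le F(\bar m+d,\epsilon,\delta+\gamma).$$

We have $B(j)\le B(j+1)\le2B(j)$ and $\bar m\sim m$. Now apply (1) and let $\gamma\to0$. $\square$

## IMPLICATIONS

First, counting wins does not capture every limitation on learning from examples. The counting bound would be attained if an algorithm could direct the wins from almost all samples to the same concepts. Theorem 2 shows that variation among samples prevents this, and it gives the leading term of the loss.

Second, the loss is small when measured in examples. Since $\binom{N-m-1}i\ge(1-p)\binom{N-m}i$ for $i\le r$, one more example multiplies $B$ by a factor between $2(1-p)$ and $2$. So $\Theta(\sqrt m)$ additional examples are necessary and sufficient to reach the coverage that the counting bound allows for $m$. In the range of Corollary 1, each example is worth a factor of $2(1-\epsilon)$ to first order.

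Third, no device for constructing hypotheses can improve on balls around random centers by more than $O(m^{5/12})$ in the logarithm of the coverage. The confidence parameter enters through the two-sided quantile $\Phi^{-1}(1-\delta/2)$, because a sample can contain too many exceptions or too few. The correction is therefore a loss for every $\delta<1$. In channel coding, by contrast, the second-order term changes sign at error probability $\frac12$.

Our results are asymptotic, and they give no new number for the case $n=3$. We do not know whether the remainder $O(m^{5/12})$ can be replaced by $O(1)$, which would make Theorem 1 optimal up to a constant factor. The transition at $m=(1-2\epsilon+o(1))N$ also remains to be worked out.
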